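# Tight Bounds for Combining Arbitrarily Dependent $p$-Values by Proof Rules with Few Premises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Hoare logic combines hypothesis tests two at a time, adding their $p$-values when the alternative hypothesis is a disjunction. We determine how far other rules can improve on this. We allow every deterministic rule that turns at most $r$ $p$-values into one $p$-value valid under arbitrary dependence, and every finite derivation fixed before the data are seen. For $n$ tests, the worst-case loss against a single rule with $n$ premises is $\Theta(n^{1/(r-1)})$, with absolute constants. The upper bound holds above any prescribed positive floor on the reported value. Hence logarithmically many premises are necessary and sufficient for a bounded loss. We also find the exact constant, at a fixed level, for the $(m+1)$-th largest of $n\ge r^m$ $p$-values. For homogeneous targets, two fixed rules and derivations of polynomial length attain any exponent above the optimal one.

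**Keywords:** program logic, statistical hypothesis testing, multiple comparisons, $p$-value merging, lower bounds

## 1. Introduction

A program logic proves a global statement by local steps. In the belief Hoare logic (BHL) of Kawamoto, Sato, and Suenaga [1], statistical beliefs are graded by $p$-values, and a local step combines two tests. For a disjunctive alternative hypothesis, the derived rule (Mult-$\lor$) turns $p_1$ and $p_2$ into the bound $p_1+p_2$, whatever the dependence between the tests [1, Proposition 3 and Figure 4]. Repeating this step gives $p_1+\dots+p_n$. The verifier StatWhy uses the same addition [2].

Statistics offers much smaller bounds under the same assumptions. For instance, $\frac2n(p_1+\dots+p_n)$ is a valid $p$-value [3]. One may hope to recover such bounds by giving the logic better rules, perhaps with three or four premises, and allowing longer proofs.

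We show that no bounded number of premises suffices if every step must pass on a valid $p$-value. We also determine how much each additional premise helps. The worst-case loss has order $n$ with two premises, $\sqrt n$ with three, and $\sqrt[3]{n}$ with four.

### 1.1. Contributions

Throughout, rules are deterministic and valid under arbitrary dependence, and a derivation does not depend on the data. Let $r\ge2$ bound the number of premises, and put $\theta=1/(r-1)$.

- We prove a lower bound for derivations of any length and shape (Theorem 1). It implies that no derivation improves on the $\ell_{r-1}$ norm of its inputs by a uniform factor (Corollary 2).
- Suppose that all but at most $m$ of $n\ge r^m$ $p$-values are at most $\alpha$. We show that the best derivable guarantee is exactly $\alpha\prod_{i=1}^m(1+\theta/i)$, provided this is below $1$ (Theorem 3).
- We derive a lower bound on the type II error that does not depend on $n$. It applies when, under the alternative, the $p$-values are independent and bounded away from zero (Corollary 4).
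- We simulate every rule with $n$ premises, above any positive floor, with loss $O(n^\theta)$ (Theorem 5). This matches the lower bound within an absolute factor that tends to $1$ as $r\to\infty$. The best multiplier for the sum in (Mult-$\lor$) is $\Theta(n^{\theta-1})$, and it is exactly $1$ when $r=2$ (Corollary 6).
- For homogeneous targets, we attain any exponent above $\theta$ with two fixed rules, polynomial length, and no floor (Theorem 7).

### 1.2. Related Work

*Merging of $p$-values* under arbitrary dependence includes the methods of Rüger [4] and Rüschendorf [3]. The closest work is by Vovk and Wang [5]. They find optimal multipliers for power means, using results on mixability such as [6]. In particular, they show that the $\ell_{r-1}$ norm of $r$ $p$-values cannot be scaled down, which is essentially the one-step case $n=r$ of Corollary 2. They also remark that merging in several layers may be overly conservative.

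Vovk, Wang, and Wang [7] represent admissible homogeneous merging functions by duality. They show that Bonferroni's is the only admissible symmetric merging function of two $p$-values. We therefore regard the case $r=2$ of our bounds as essentially known. For $r\ge3$, we know of no earlier bound on the best achievable composition.

*Local probabilistic deduction* propagates probability intervals by inference rules. Lukasiewicz [8] proves that rule systems with a limited number of premises are incomplete for knowledge bases over conjunctive events. A premise there constrains one conditional probability. A premise here constrains a random variable at every threshold at once, and we measure the resulting loss.

*Probabilistic amplification* is the method behind Valiant's monotone formulas for majority [9]. Our upper bounds follow his plan of composing independent random formulas until a union bound applies. The starting formulas come from the duality used in [7] and from randomized rounding [10]. The amplifier in Theorem 5 is designed to match the lower bound, and it uses many thresholds of each premise.

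### 1.3. Plan of the Paper

Section 2 fixes notation, and Section 3 gives examples. Section 4 defines derivations and relates them to BHL. Sections 5 and 6 state the lower and upper bounds. Section 7 discusses their scope, and Section 8 concludes. Appendix A contains all proofs.

## 2. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, $\mathbb R_+=(0,\infty)$, and $\|p\|_q=(\sum_ip_i^q)^{1/q}$. A *$p$-variable* is an $\mathbb R_+$-valued random variable $P$ with $\Pr[P\le t]\le t$ for all $t>0$.

**Definition 1 (Rules).** A *rule with $k$ premises* is a Borel function $g:\mathbb R_+^k\to\mathbb R_+$ such that $g(P_1,\dots,P_k)$ is a $p$-variable for all $p$-variables $P_1,\dots,P_k$, whatever their joint distribution. It is *homogeneous* if $g(\lambda x)=\lambda g(x)$ for all $\lambda>0$.

These are the merging functions of [5, 7], except that we do not require monotonicity.

**Example 1 (Standard rules).** The following are rules:

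- the constant $1$, the sum, and the maximum;
- the weighted Bonferroni rule $(\sum_iv_i)\min_i(p_i/v_i)$, for $v\in\mathbb R_+^n$;
- Rüger's rule $\frac nk\,p_{(k)}$, where $p_{(k)}$ is the $k$-th smallest argument [4];
- the power mean $\big(\frac{q+1}{n}\big)^{1/q}\|p\|_q$, for $q>0$ [5].

Fix an integer $r\ge2$, and define
$$\theta=\frac1{r-1},\qquad c_m=\prod_{i=1}^m\Big(1+\frac\theta i\Big),\qquad c_0=1 .$$
Since $(1+1/i)^\theta\le1+\theta/i\le e^{\theta/i}$,
$$\frac{c_m}{(m+1)^\theta}\ \text{ is nondecreasing in $m$ and lies in }[1,e^\theta]. \tag{1}$$
Induction on $m$, using $1+\theta=r/(r-1)$, gives
$$c_m=\frac{r}{(r-1)m}\sum_{i=0}^{m-1}c_i\qquad(m\ge1). \tag{2}$$

## 3. Illustrating Examples

**Example 2 (Seven of nine tests).** An analyst runs nine tests and fixes a small $\alpha$. She wants to report a small $p$-value whenever at least seven tests have $p$-value at most $\alpha$. Rüger's rule guarantees $9\alpha/7$, but it has nine premises.

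With two premises per step, she can apply Bonferroni's method to three of the tests and guarantee $3\alpha$.

With three premises, she can split the tests into three triples. For each triple she derives one $p$-value that is at most $\alpha$ if all three tests are significant, and at most $3\alpha/2$ if at least two are. At least four of these six thresholds are met. Markov's inequality then gives the guarantee
$$\frac{3(\alpha+3\alpha/2)}{4}=\frac{15}{8}\alpha .$$
By Theorem 3, both $3\alpha$ and $15\alpha/8$ are optimal for their numbers of premises.

**Example 3 (Many small trials).** Each of $n$ clinics compares a drug with a placebo by a one-tailed sign test on six matched pairs. The smallest possible $p$-value is $1/64$, and the next is $7/64$. The analyst makes no assumption on the dependence between clinics.

Suppose that the drug in fact wins each pair independently with probability $0.9$. Each clinic then reports $1/64$ with probability $0.9^6\approx0.531$. Rüger's rule with $k=\lceil n/2\rceil$ therefore detects the effect at level $0.05$ with probability tending to $1$.

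By Corollary 4, every derivation with two premises per step misses the effect with probability at least $(1-0.9^6)^3>0.1$, however many clinics take part.

## 4. Model

### 4.1. Derivations

**Definition 2 (Derivations).** An *$r$-derivation* on $n$ inputs is a finite sequence of functions $\mathbb R_+^n\to\mathbb R_+$. Each member is either a projection $p\mapsto p_i$ or the result of applying a rule with at most $r$ premises to earlier members. Its *length* is the number of members. A function is *$r$-derivable* if it is the last member of an $r$-derivation.

Every derivable function is a rule. Each step may use a different rule, and intermediate results may be reused. A rule may branch arbitrarily on its own premises.

**Definition 3 (Loss).** Let $\Lambda_r(n)$ be the infimum of all $\lambda>0$ such that, for every rule $G$ with $n$ premises and every $\varepsilon\in(0,1)$, some $r$-derivable $F$ satisfies
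$$F(p)\le\max(\lambda G(p),\varepsilon)\quad\text{for all }p .$$
Let $\sigma_r(n)$ be the same infimum for the single target $G(p)=p_1+\dots+p_n$.

### 4.2. Relation with Belief Hoare Logic

Every rule $g$ yields an analogue of (Mult-$\lor$). Take tests with real statistics and the usual tails, so that their $p$-values are $p$-variables $P_j$ under the null distributions. Combine them by an arbitrary coupling, as in [1, Definition 6], but order the outcomes by the value of $g$. At observed $p$-values $p$, the combined test has $p$-value $\Pr[g(P)\le g(p)]\le g(p)$. This inequality plays the role of the union bound in [1, Proposition 3]. Chaining such steps gives the derivations of Definition 2.

The other combination rule of BHL, (Mult-$\land$), reports $\min(p_1,p_2)$. This correctly bounds the probability of the joint tail event used in [1]. It is not a rule in our sense, since independent uniform variables satisfy $\Pr[\min(P_1,P_2)\le t]=2t-t^2>t$ for $0<t<1$. Our results concern reported values that control the type I error. For a conjunctive alternative, the standard such value is the maximum [11], which our model includes.

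## 5. Lower Bounds for Derivations

### 5.1. The Main Inequality

A derivation can be forced to report a large value by distributing a small integer budget over its inputs.

**Theorem 1 (Lower bound).** *Let $F$ be $r$-derivable on $n$ inputs. Let $m\in\mathbb N$ and $\alpha>0$ satisfy $c_m\alpha\le1$. Then there are $m_1,\dots,m_n\in\mathbb N$ with $\sum_im_i\le m$ such that*
$$p_i\ge c_{m_i}\alpha\ \text{ for all } i\qquad\text{implies}\qquad F(p)\ge c_m\alpha .$$

The proof couples the premises of each rule by a Pólya urn. No loss arises in the induction, so the length of the derivation is irrelevant. Letting $m\to\infty$ gives a continuous form.

**Corollary 2 (Norm barrier).** *Let $F$ be $r$-derivable, $t\in(0,1)$, and $s>0$. If $F(p)\le t$ whenever $\|p\|_{r-1}\le s$, then $t\ge s$.*

Both statements are proved in Appendix A.1.

### 5.2. Exact Constants for Order Statistics

Let $Q_m(\alpha)$ be the set of $p\in\mathbb R_+^n$ with at most $m$ coordinates above $\alpha$. For $m<n$, Rüger's rule guarantees $n\alpha/(n-m)$ on this set.

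**Theorem 3 (Exact constants).** *Let $m\in\mathbb N$ and $\alpha>0$.*

1. *If an $r$-derivable function is at most $t<1$ on $Q_m(\alpha)$, then $t\ge c_m\alpha$.*
2. *If $n\ge r^m$, then some $r$-derivable function is at most $c_m\alpha$ on $Q_m(\alpha)$.*

The proof is in Appendix A.2. For the median, take $m=\lfloor n/2\rfloor$. Rüger's multiplier is then at most $2$, whereas $c_m\ge(n/2)^\theta$.

### 5.3. Type II Error

**Corollary 4 (Persistent type II error).** *Let $t\in(0,1)$ and $\alpha_0,\beta>0$. Let $P_1,\dots,P_n$ be independent random variables with $P_i\ge\alpha_0$ and $\Pr[P_i>t]\ge\beta$. If $c_m\alpha_0>t$, then every $r$-derivable $F$ satisfies*
$$\Pr[F(P_1,\dots,P_n)>t]\ge\beta^m .$$

By (1), one may always take $m=\lfloor(t/\alpha_0)^{r-1}\rfloor$, which does not depend on $n$. The proof is in Appendix A.1.

## 6. Matching Upper Bounds

### 6.1. Simulation of Arbitrary Rules

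**Theorem 5 (Upper bound).** *There are constants $C_r=1+O(r^{-1/4})$, for $r\ge2$, with the following property. For every $n$, every rule $G$ with $n$ premises, and every $\varepsilon\in(0,1)$, some $r$-derivable $F$ satisfies*
$$F(p)\le\max\big(C_r\,n^{\theta}\,G(p),\ \varepsilon\big)\quad\text{for all }p .$$

The rules in this derivation depend on $G$ and $\varepsilon$, and no polynomial bound on its length is claimed.

**Corollary 6 (Optimal loss).** *For all $r\ge2$ and $n\ge1$,*
$$(n/r)^{\theta}\le\Lambda_r(n)\le C_rn^{\theta},\qquad n^{\theta-1}\le\sigma_r(n)\le2C_rn^{\theta-1},\qquad\sigma_2(n)=1 .$$

Both statements are proved in Appendix A.4.

The constants $C_r$ are bounded and $r^\theta\le2$, and both tend to $1$ as $r\to\infty$. Hence $\Lambda_r(n)$ stays bounded if and only if $r=\Omega(\log n)$. More precisely, if $n\to\infty$ and $r/\ln n\to\gamma\in(0,\infty)$, then $\Lambda_r(n)\to e^{1/\gamma}$.

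### 6.2. Two Fixed Rules

A small concession in the exponent permits a finite rule set and short derivations. Fix $0<q<r-1$, and put $\rho=r/(q+1)>1$. Define
$$B(x_1,x_2)=2\min(x_1,x_2),\qquad M_q(x_1,\dots,x_r)=\min\Big\{t>0:\sum_{j=1}^r\min(x_j/t,1)^q\le\rho\Big\}.$$
The function $M_q$ is a truncated power mean of the kind studied in [7].

**Theorem 7 (Short derivations).** *The functions $B$ and $M_q$ are homogeneous rules. There is a constant $C$, depending only on $r$ and $q$, with the following property. For every homogeneous rule $G$ with $n\ge2$ premises, some derivation of length at most $n^C$, using only $B$ and $M_q$, yields a function $F$ with*
$$F(p)\le n^{1/q}\,(\ln 4n)^{C}\,G(p)\quad\text{for all }p .$$

The proof is in Appendix A.5.

## 7. Discussion

### 7.1. Scope of the Lower Bounds

The bounds do not conflict with relative completeness in the sense of [1]. The consequence rule of BHL may import any valid assertion, including an inequality about $n$ tests at once. We count such an inequality as a rule with $n$ premises. Our results show that it cannot in general be replaced, even approximately, by a fixed finite library of fixed-arity rules on $p$-values.

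The bounds do not apply to randomized rules, or to rules that assume a dependence structure, such as Fisher's method.

### 7.2. Assertions That Avoid the Loss

The loss comes from the form of the intermediate assertions. Suppose that an assertion may instead bound the expectation of a nonnegative statistic. Then the functions $f_i$ in (3) below can be added two at a time. One final use of Markov's inequality recovers any rule at a given level with arbitrarily small loss. This is the use of e-values described in [7]. By Corollary 6, such assertions give a polynomial gain over all rules on $p$-values with a bounded number of premises.

## 8. Conclusion

Combining $n$ arbitrarily dependent $p$-values by valid deterministic rules with at most $r$ premises costs a factor $\Theta(n^{1/(r-1)})$ in the worst case, in the sense of Definition 3. The sum used by BHL admits no uniform improvement with two premises. With $r$ premises, it can be divided by $\Theta(n^{1-1/(r-1)})$ and no more. We leave open the leading constant for fixed $r\ge3$, and whether polynomial length suffices for a loss of $O(n^{1/(r-1)})$.

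## Appendix A. Proofs

### A.1. Proofs for the Lower Bounds

**Lemma 1 (One step).** *Let $g$ be a rule with $r$ premises, and let $c_m\alpha\le1$. There is $k\in\mathbb N^r$ with $\sum_jk_j=m$ such that $g(x)\ge c_m\alpha$ whenever $x_j\ge c_{k_j}\alpha$ for all $j$.*

*Proof.* Write $(1-z)^{-\theta}=\sum_ia_iz^i$, where all $a_i>0$. Since $(1-z)^{-1-\theta}=\sum_ic_iz^i$, we have $c_i=a_0+\dots+a_i$.

Since $r\theta=1+\theta$, the formula
$$\Pr[N=k]=\frac{a_{k_1}\cdots a_{k_r}}{c_m}\qquad\Big(k\in\mathbb N^r,\ \sum_jk_j=m\Big)$$
defines a probability distribution. It is the law of a Pólya urn with $r$ colors after $m$ draws. Since $(r-1)\theta=1$, every coefficient of $(1-z)^{-(r-1)\theta}$ equals $1$. Summing out the other coordinates therefore gives $\Pr[N_j=i]=a_i/c_m$, and so
$$\Pr[N_j\le i]=c_i/c_m\qquad(0\le i\le m).$$

Suppose the lemma fails. For each $k$, choose $x^k$ with $x^k_j\ge c_{k_j}\alpha$ for all $j$ and $g(x^k)<c_m\alpha$. Using a coin independent of $N$, let $P=x^N$ with probability $c_m\alpha$, and $P=(1,\dots,1)$ otherwise.

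For $t<\alpha$, we have $\Pr[P_j\le t]=0$. For $\alpha\le t<1$, let $i\le m$ be the largest index with $c_i\alpha\le t$. Then
$$\Pr[P_j\le t]\le c_m\alpha\,\Pr[N_j\le i]=c_i\alpha\le t .$$
Thus each $P_j$ is a $p$-variable. But $t^*=\max_kg(x^k)$ satisfies $\Pr[g(P)\le t^*]\ge c_m\alpha>t^*$, a contradiction. ∎

*Proof of Theorem 1.* We use induction along the derivation, for all admissible $m$ at once. For the projection to $p_i$, take $m_i=m$ and let the other entries be zero.

Otherwise, after adding dummy premises, $F=g(F_1,\dots,F_r)$. Take $k$ from Lemma 1. Apply the induction hypothesis to $F_j$ and $k_j$, obtaining a vector $m^{(j)}\in\mathbb N^n$. Put $m_i=\sum_jm_i^{(j)}$, so that $\sum_im_i\le m$. If $p_i\ge c_{m_i}\alpha$ for all $i$, then $F_j(p)\ge c_{k_j}\alpha$ for all $j$, because the sequence $(c_i)$ is increasing. Hence $F(p)\ge c_m\alpha$. ∎

*Proof of Corollary 2.* Suppose $t<s$, and choose $t'$ with $t<t'<\min(s,1)$. Apply Theorem 1 with $\alpha=t'/c_m$, and put $p_i=c_{m_i}\alpha$. Then $F(p)\ge t'>t$. By (1),
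$$\|p\|_{r-1}^{r-1}\le(t')^{r-1}\sum_i\frac{m_i+1}{m+1}\le(t')^{r-1}\,\frac{m+n}{m+1}.$$
For large $m$ this is at most $s^{r-1}$, a contradiction. ∎

*Proof of Corollary 4.* Let $t<t'\le\min(1,c_m\alpha_0)$. Apply Theorem 1 with $\alpha=t'/c_m\le\alpha_0$, and let $S=\{i:m_i>0\}$. Then $|S|\le m$, and $F(P)>t$ whenever $P_i\ge t'$ for all $i\in S$. Thus
$$\Pr[F(P)>t]\ge\prod_{i\in S}\Pr[P_i\ge t'] .$$
Some set $S$ recurs along a sequence $t'\downarrow t$. Along it, the right side tends to $\prod_{i\in S}\Pr[P_i>t]\ge\beta^m$. ∎

### A.2. Certified Sets and the Exact Constants

Let $A\subseteq\mathbb R_+^n$ and $w>0$. We call $(A,w)$ *certified* if some $r$-derivable function is at most $w$ on $A$. We call $w$ its *cost*.

**Lemma 2 (Nesting).** *Let $A_0\subseteq\dots\subseteq A_m$, with each $(A_i,w_i)$ certified. Then a single $r$-derivable $F$ is at most $w_i$ on $A_i$ for every $i$.*

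*Proof.* A requirement with $w_i\ge w_{i'}$ for some $i'>i$ is redundant, so assume $w_0<\dots<w_m$. We use induction on $m$, the case $m=0$ being trivial. Let $F'$ serve the indices $1,\dots,m$, and let $F_0$ serve the index $0$. Define
$$g(x,y)=\begin{cases}w_0&\text{if }x\le w_0\text{ and }y\le w_1,\\ \max(y,w_1)&\text{otherwise.}\end{cases}$$
For $t<w_1$, the inequality $g(x,y)\le t$ implies $x\le t$. For $t\ge w_1$, it implies $y\le t$. Hence $g$ is a rule.

The function $g(F_0,F')$ equals $w_0$ on $A_0$. On $A_i$ with $i\ge1$, it is at most $\max(F',w_1)\le w_i$. ∎

**Lemma 3 (Counting).** *Let $m\ge1$, and let $k>0$ be real. For $1\le j\le r$, let $A_{j,0}\subseteq\dots\subseteq A_{j,m-1}$, with each $(A_{j,i},w_{j,i})$ certified. Let $A$ be the set of points that lie in $A_{j,i}$ for at least $k$ pairs $(j,i)$. Then $(A,w)$ is certified for $w=\frac1k\sum_{j,i}w_{j,i}$.*

*Proof.* Let $F_j$ be given by Lemma 2 for the $j$-th chain. Put $g(x)=w$ if $x_j\le w_{j,i}$ for at least $k$ pairs $(j,i)$, and $g(x)=\max(w,1)$ otherwise. For $p$-variables, the first case has probability at most $w$ by Markov's inequality. Hence $g$ is a rule, and $g(F_1,\dots,F_r)=w$ on $A$. ∎

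*Proof of Theorem 3.* For the first claim, apply Theorem 1 with $\alpha'=\min(\alpha,1/c_m)$. The point $(c_{m_i}\alpha')_i$ lies in $Q_m(\alpha)$, so $t\ge\min(c_m\alpha,1)$. Since $t<1$, we obtain $t\ge c_m\alpha$.

For the second claim, let $Q_m^I$ be the set of $p$ with at most $m$ indices $i\in I$ such that $p_i>\alpha$. We show by induction on $m$ that $(Q^I_m,c_m\alpha)$ is certified whenever $|I|\ge r^m$. For $m=0$, use a projection.

For $m\ge1$, split $I$ into blocks $I_1,\dots,I_r$, each of size at least $r^{m-1}$. Apply Lemma 3 to the pairs $(Q_i^{I_j},c_i\alpha)$ for $i<m$, with $k=(r-1)m$. By (2), the resulting cost is $c_m\alpha$. If $p\in Q_m^I$ has $N_j$ coordinates above $\alpha$ in $I_j$, then it lies in $\sum_j(m-N_j)\ge(r-1)m$ of these sets. ∎

### A.3. Random Bonferroni Rules

For $v\in\mathbb R_+^n$, let $U(v)=\{p:p_i\le v_i\text{ for some }i\}$. The pair $(U(v),\sum_iv_i)$ is certified, because a weighted Bonferroni rule is a composition of weighted Bonferroni rules with two premises.

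The next lemma covers a rejection region by exponentially many sets, each of which is likely to lie in a random $U(v)$. Its first step is a finite form of the duality used in [7].

**Lemma 4 (Rounding).** *Let $G$ be a rule with $n$ premises, $\alpha\in(0,1)$, and $b\ge2$ an integer. Put $\kappa=(b+2)/(b-1)$. The set $\{G\le\alpha\}$ is covered by at most $(eb)^n$ nonempty sets, called* cells, *with the following property. For each $\delta>0$, there is a finitely supported random $v\in\mathbb R_+^n$ such that*
$$\mathbb E\sum_iv_i\le\delta\kappa\alpha,\qquad\Pr[R\not\subseteq U(v)]\le e^{-\delta}\quad\text{for every cell }R .$$

*Proof.* **Duality.** Let $\Delta=\alpha/(bn)$ and $S=\lceil1/\Delta\rceil$. The *type* of $p$ is the vector $\tau$ with $\tau_i=\min(\lceil p_i/\Delta\rceil,S+1)$. Take a variable $\mu_\tau\ge0$ for each type occurring in $\{G\le\alpha\}$, and consider the finite linear program
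$$\text{maximize }\sum_\tau\mu_\tau\quad\text{subject to}\quad\sum_{\tau:\,\tau_i\le s}\mu_\tau\le(s-1)\Delta\quad(1\le i\le n,\ 1\le s\le S).$$

Its value is at most $\alpha$. Otherwise, scale a feasible solution to have total mass in $(\alpha,1]$. Put mass $\mu_\tau$ on a point of type $\tau$ in $\{G\le\alpha\}$, and put the remaining mass on $(1,\dots,1)$. For $t<1$, the resulting vector satisfies $\Pr[P_i\le t]\le(\lceil t/\Delta\rceil-1)\Delta<t$. Its coordinates are thus $p$-variables with $\Pr[G(P)\le\alpha]>\alpha$, which is impossible.

By duality, there are $x_{i,s}\ge0$ such that $\sum_{i,s}(s-1)\Delta x_{i,s}\le\alpha$, and $\sum_i\sum_{s:\,p_i\le s\Delta}x_{i,s}\ge1$ whenever $G(p)\le\alpha$. Define nonincreasing step functions
$$f_i(t)=\min\Big(1,\sum_{s:\,t\le s\Delta}x_{i,s}\Big).$$
The interval $(0,\Delta]$ contributes at most $\Delta$ to the integral of $f_i$. Therefore
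$$\sum_if_i(p_i)\ge1\ \text{ on }\{G\le\alpha\},\qquad\sum_i\int_0^\infty f_i\le\alpha+n\Delta=\Big(1+\frac1b\Big)\alpha . \tag{3}$$

**Cells.** For $d\in\mathbb N^n$ with $\sum_id_i=(b-1)n$, let
$$R_d=\{p:f_i(p_i)\ge d_i/(bn)\text{ for all }i\}.$$
The cells are the nonempty sets $R_d$. They cover $\{G\le\alpha\}$, since $\sum_i\lfloor bnf_i(p_i)\rfloor\ge(b-1)n$ there. Their number is at most $\binom{bn-1}{n-1}\le(eb)^n$.

**Sampling.** Let $\delta'=\delta b/(b-1)$, and let $E_1,\dots,E_n$ be independent exponential variables of mean $1$. With $|\cdot|$ denoting length, put
$$v_i=\delta'\Delta+\big|\{t>0:\delta'f_i(t)\ge E_i\}\big| .$$
This variable takes finitely many values. Since $\Pr[E_i\le x]\le x$, (3) gives
$$\mathbb E\sum_iv_i\le\delta'(1+2/b)\alpha=\delta\kappa\alpha .$$
If $E_i\le\delta'd_i/(bn)$ for some $i$, then every $p\in R_d$ has $\delta'f_i(p_i)\ge E_i$, and hence $p_i\le v_i$. The probability that no such $i$ exists is $\exp(-\delta'(b-1)/b)=e^{-\delta}$. ∎

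### A.4. Proof for the General Upper Bound

All random pairs below are finitely supported. Given a family of cells, the *failure probability* of a random certified pair $(A,w)$ is the maximum of $\Pr[R\not\subseteq A]$ over the cells $R$. Put $H=32r^2$.

**Lemma 5 (Amplification).** *Let $0<z\le1/2$, and put $u_k=z^k/(Hk^2)$ for $k\ge1$. Suppose some random certified pair has expected cost at most $\bar w$ and failure probability at most $u_1$. Then, for every $m\in\mathbb N$, some random certified pair has expected cost at most $c_m\bar w$ and failure probability at most $u_{m+1}$.*

*Proof.* The case $m=0$ is the hypothesis. Let $m\ge1$. For $1\le j\le r$ and $0\le i<m$, draw mutually independent pairs $(A_{j,i},w_{j,i})$ from the distribution already constructed for $i$.

The sets $A'_{j,i}=\bigcap_{i\le i'<m}A_{j,i'}$ increase with $i$, and each $(A'_{j,i},w_{j,i})$ is certified. Apply Lemma 3 to them with $k=(r-1)m$, obtaining $(A,w)$. By (2), $\mathbb Ew\le c_m\bar w$.

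Fix a cell $R$. Let $N_j$ be one plus the largest $i$ with $R\not\subseteq A_{j,i}$, or zero if there is no such $i$. The $N_j$ are independent and at most $m$. For $k\ge1$,
$$\Pr[N_j\ge k]\le\sum_{k'\ge k}u_{k'}\le2u_k .$$
We have $R\subseteq A'_{j,i}$ for all $N_j\le i<m$. Thus $R\subseteq A$ if $\sum_jN_j\le m$. Otherwise, there are integers $0\le k_j\le N_j$ with sum $m+1$, and at least two of them are positive.

To sum over these choices, note that
$$\sum_{a=1}^{k-1}\frac1{a^2(k-a)^2}=\frac1{k^2}\sum_{a=1}^{k-1}\Big(\frac1a+\frac1{k-a}\Big)^2\le\frac4{k^2}\sum_{a\ge1}\frac1{a^2}\le\frac8{k^2}.$$
By induction on $s$, the sum of $(k_1\cdots k_s)^{-2}$ over positive integers with total $k$ is at most $8^{s-1}/k^2$. A union bound, grouped by the number $s$ of positive $k_j$, gives
$$\Pr[R\not\subseteq A]\le\frac{z^{m+1}}{(m+1)^2}\sum_{s=2}^r\binom rs\Big(\frac2H\Big)^s8^{s-1}\le\frac{z^{m+1}}{8(m+1)^2}\Big(\frac{16r}H\Big)^2=u_{m+1}.$$
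The second inequality uses $\binom rs\le r^s/s!$ and $e^x-1-x\le x^2$ for $x=16r/H\le1$. ∎

*Proof of Theorem 5.* Fix $\alpha\in(0,1)$.

**Starting pair.** We choose $b$ and $D_r\ge1$, depending only on $r$, so that for the cells of Lemma 4 some random certified pair has expected cost at most $D_r\alpha$ and failure probability at most $1/(ebH)$. For any $r$, Lemma 4 provides this with $b=2$, $\delta=\ln(2eH)$, and $D_r=4\delta$.

For large $r$, we make a better choice. Put $b=\lceil r^{1/4}\rceil$, $\delta=1/b$, and $\nu=1-e^{-\delta}\ge1/(2b)$. Apply Lemma 3 to $r$ independent copies of $(U(v),\sum_iv_i)$, with $m=1$ and $k=(1-1/b)\nu r$. Each copy contains a given cell with probability at least $\nu$. By the Chernoff bound, the failure probability is at most
$$\exp\Big(-\frac{\nu r}{2b^2}\Big)\le\exp\Big(-\frac r{4b^3}\Big),$$
which is below $1/(ebH)$ for large $r$. The expected cost is at most $D_r\alpha$, where
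$$D_r=\frac{\delta\kappa}{(1-1/b)\nu}=1+O(r^{-1/4}).$$

**One level.** Apply Lemma 5 with $z=1/(eb)$ and $m=n-1$. The resulting set contains every cell with probability at least $1-(eb)^nu_n\ge1-1/H$. Some outcome in this event has cost at most $c_{n-1}D_r\alpha/(1-1/H)$. By (1), the pair $(\{G\le\alpha\},\lambda\alpha)$ is therefore certified for every $\alpha\in(0,1)$, where
$$\lambda=\frac{e^\theta D_r}{1-1/H}\,n^\theta\ge1 .$$

**All levels.** Let $\alpha_j=(1+1/r)^{-j}$, and choose $J\ge1$ with $\lambda\alpha_J\le\varepsilon$. Apply Lemma 2 to the pairs $(\{G\le\alpha_j\},\lambda\alpha_j)$ for $j=J,\dots,1$, followed by $(\mathbb R_+^n,1)$.

The resulting $F$ is at most $\varepsilon$ where $G\le\alpha_J$, and at most $(1+1/r)\lambda G$ elsewhere. The theorem follows with $C_r=(1+1/r)e^\theta D_r/(1-1/H)$. ∎

*Proof of Corollary 6.* Theorem 5 gives the upper bound on $\Lambda_r(n)$. Applied to $\frac2n\sum_ip_i$, it gives the upper bound on $\sigma_r(n)$.

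By Example 1, $G(p)=(r/n)^\theta\|p\|_{r-1}$ is a rule. If $F\le\max(\lambda G,\varepsilon)$, then $F\le\varepsilon$ whenever $\|p\|_{r-1}\le(n/r)^\theta\varepsilon/\lambda$. Corollary 2 gives $\lambda\ge(n/r)^\theta$.

Similarly, suppose $F\le\max(\lambda\sum_ip_i,\varepsilon)$. By Hölder's inequality, $\sum_ip_i\le n^{1-\theta}\|p\|_{r-1}$. Hence $F\le\varepsilon$ whenever $\|p\|_{r-1}\le n^{\theta-1}\varepsilon/\lambda$, and Corollary 2 gives $\lambda\ge n^{\theta-1}$. For $r=2$, the sum itself attains this bound. ∎

### A.5. Proof for Two Fixed Rules

*Proof of Theorem 7.* The sum defining $M_q$ is continuous and nonincreasing in $t$, and it falls from $r>\rho$ to $0$. Thus $M_q$ is well defined and homogeneous, and
$$M_q(x)\le t\quad\text{iff}\quad\sum_j\big(1-(x_j/t)^q\big)_+\ge\frac{rq}{q+1}.$$
A $p$-variable $P$ satisfies $\mathbb E(1-(P/t)^q)_+\le\int_0^1t(1-u)^{1/q}\,du=tq/(q+1)$. By Markov's inequality, $M_q$ is a rule. The function $B$ is Bonferroni's rule.

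Take the cells of Lemma 4 with $\alpha=1/2$ and $b=2$. Put $L=\ln4n$ and $T^*=L+2n$, so that $1+T^*\le e^L$. Implicit constants below depend only on $r$ and $q$.

For a finitely supported random derived function $F$, a scale $s>0$, and a cell $R$, put $X=\sup_{p\in R}(F(p)/s)^q$, possibly infinite. We say that $F$ has *profile* $(s,a,T)$ if, for every cell,
$$\Pr[X>x]\le e^{a-x}\qquad(0\le x\le T).$$
A profile remains valid when $a$ is increased or $T$ is decreased.

**Initial profile.** Take $v$ from Lemma 4 with $\delta=\ln4$, and let $V=\sum_iv_i$. Then $\mathbb EV\le2\ln4<3$. By Kraft's inequality, some full binary tree with $n$ leaves has its $i$-th leaf at depth at most $\lceil\log_2(V/v_i)\rceil$. Placing $B$ at its internal nodes gives a function bounded by $2V\min_i(p_i/v_i)$.

For each cell $R$, the events $R\subseteq U(v)$ and $V\le12$ hold together with probability at least $1/2$. The function is then at most $24$ on $R$.

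Let $T_0=2rL$, and let $\ell$ be a power of two with $2T_0\le\ell<4T_0$. Combine $\ell$ independent copies by a balanced tree of $B$. The result is at most $24\ell$ on $R$, except with probability at most $2^{-\ell}\le e^{-T_0}$. Since $L\ge1$, it has profile $(24\ell,L,T_0)$. Its length is $O(nL)$.

**Extending the range.** Suppose $F$ has profile $(s,a,T)$, with $a\ge L$ and $T\le T^*$. Then
$$\mathbb Ee^{\min(X,T)}=1+\int_0^Te^x\Pr[X>x]\,dx\le(1+T)e^a\le e^{2a}.$$
Apply $M_q$ to $r$ independent copies of $F$. Write $X_1,\dots,X_r$ for their variables and $X'$ for that of the result, all at scale $s$.

Let $0<y\le T$. By the definition of $M_q$, the inequality $\sum_j\min(X_j,y)\le\rho y$ implies $X'\le y$. Markov's inequality therefore gives $\Pr[X'>y]\le e^{2ra-\rho y}$. Taking $y=x/\rho\le x$ shows that the result has profile $(s,2ra,\rho T)$.

**One round.** Suppose $F$ has profile $(s,L,T)$, with $2rL\le T<T^*$. Put $k=\lfloor\log_{2r}(T/L)\rfloor\ge1$. Extend the range $k$ times, capping the third parameter at $T^*$. Since $(2r)^kL\le T$, the result $F'$ has profile $(s,T,T')$, where $T'=\min(\rho^kT,T^*)$.

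Apply $B$ to $F'$ and an independent copy of $F$. At scale $2s$, the variable of the result is at most $\min(X,X')$. For $x\le T$, it exceeds $x$ with probability at most $e^{L-x}$. For $T<x\le T'$, independence bounds this probability by $e^{L-T}e^{T-x}=e^{L-x}$. The round thus produces profile $(2s,L,T')$.

**Iteration.** Starting from the initial profile, perform rounds while $T<T^*$. In every round but the last,
$$\ln(T'/L)\ge(1+\eta)\ln(T/L),\qquad\text{where }\eta=\frac{\ln\rho}{2\ln2r}.$$
Since $\ln(T_0/L)\ge1$ and $\ln(T^*/L)\le L$, there are $O(\ln L)$ rounds. We end with a profile $(s,L,T^*)$ in which $s=L^{O(1)}$.

The total number of range extensions is at most $\log_\rho T^*+\log_{2r}T^*=O(\ln n)$. Each extension multiplies the length by at most $r+1$, and each closing application of $B$ multiplies it by at most $3$. The final length is therefore $n^{O(1)}$.

For each cell, $\Pr[X>T^*]\le e^{-2n}$, and there are at most $(2e)^n<e^{2n}$ cells. Hence some outcome $F$ is at most $s(T^*)^{1/q}$ on $\{G\le1/2\}$. Both $F$ and $G$ are homogeneous. Evaluating at $p/(2G(p))$ gives
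$$F(p)\le2s(T^*)^{1/q}G(p)\le n^{1/q}L^{O(1)}G(p).\qquad∎$$
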